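# Heavy-Tailed Scale Mixtures of ReLU Neural Network Gaussian Processes Have Distribution-Free Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior on the readout scale turns an infinitely wide network into a scale mixture of Neural Network Gaussian Processes (NNGPs), and heavy-tailed mixtures have been observed to be better calibrated than NNGPs. Existing guarantees for such predictive intervals restrict the target function and the input locations. We prove a guarantee that restricts neither. For a deep ReLU network with an inverse gamma scale prior, the interval of $t$ predictive scale units misses a new label with probability at most $C(t^{-2}+N^{-1})$. This holds for every sample size $N$ and every exchangeable data distribution, even when the model interpolates noisy labels, and the order $t^{-2}$ is optimal. Among unimodal priors, a guarantee of this kind holds exactly when the density satisfies a doubling condition, which forces a heavy tail. For smooth activations without observation noise, it holds for none of them. The proof rests on an inequality for the inverse of a Sobolev kernel matrix on an arbitrary finite set. It also covers the ReLU neural tangent kernel and ordinary Matérn regression of non-integer smoothness with an estimated amplitude.

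## 1 Introduction

Infinitely wide Bayesian neural networks are Gaussian processes (Neal, 1996; Lee et al., 2018; Yang, 2019). Their predictive variance does not depend on the labels, so they cannot notice when the data are rougher than the prior expects. Lee et al. (2022) proposed a remedy: give the variance of the readout weights a prior. The limit is then a scale mixture of NNGPs, and an inverse gamma prior yields a Student's $t$ process (Shah et al., 2014). In their experiments, heavy-tailed priors often improved calibration, particularly on corrupted data. Their theorems identify the limiting process, and leave open whether its uncertainty can be trusted when the model is wrong.

There is reason for doubt. Only one number is learned, while the data can violate the model in infinitely many ways. The target may be discontinuous, the noise may have no moments, and the inputs may cluster at many scales or lie near an unknown surface.

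We show that for ReLU networks this one number is enough. After inflation by a factor that depends on the kernel and the desired coverage, but not on the data distribution or on $N$, the Bayesian predictive interval is valid for all exchangeable data once $N$ is large. Coverage also holds along a single data stream and, asymptotically, conditionally on the training set. It survives bounded distribution shift and the tuning of hyperparameters over a compact smooth family.

We then determine which ingredients are responsible. The prior must be heavy-tailed: the inverse gamma and Burr priors used by Lee et al. (2022) qualify, while log-normal priors do not. The kernel must be rough: noiseless erf and tanh networks fail. Finally, the intervals are informative. Under mild conditions on the inputs, their length attains the optimal rate over a range of unknown smoothness levels.

### 1.1 Related Works

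**Coverage of Gaussian process intervals.** Stein (1999) studies misspecified prediction variances for Gaussian data. Szabó et al. (2015) prove coverage of inflated credible sets for a noisy signal under a polished-tail condition. The closest work is Karvonen et al. (2020). For Sobolev kernels, quasi-uniform designs and targets in suitable smoothness classes, they show that estimating the scale limits overconfidence to a factor of about $\sqrt N$. At a random test input, we replace this factor by a constant and remove the assumptions on the target and on the geometry of the design. Naslidnyk et al. (2025) compare scale estimators for the Brownian kernel, and Karvonen & Bachoc (2025) obtain error estimates of the correct order under misspecified smoothness. Recent work treats corrected variance estimates (Rivera, 2026) and transformed Gaussian fields (Bevilacqua & Araya, 2026).

**Conformal prediction.** Conformal methods obtain distribution-free coverage at a prescribed level by replacing the model's interval with one built from residual ranks (Vovk et al., 2005). We borrow their use of exchangeability, but analyze the Bayesian interval itself. Training-conditional coverage is not automatic even for full conformal prediction (Bian & Barber, 2023).

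**Scattered-data interpolation.** Stability of kernel Lagrange bases is known for quasi-uniform points (Hangelbroek et al., 2011). We need one side of it for arbitrary points. Our argument combines clustering with a count of Taylor coefficients, in the spirit of work on Whitney's extension problem (Brudnyi & Shvartsman, 2001; Fefferman, 2005; Bierstone & Milman, 2007).

## 2 Preliminaries

We write $A\preceq B$ when $B-A$ is positive semidefinite, and $\operatorname{diag}(A)$ for the diagonal part of $A$. For a standard Gaussian $G$, define $z_\gamma$ by $\mathbb P(|G|>z_\gamma)=\gamma$.

### 2.1 Scale Mixtures of NNGPs

Let $k$ be the NNGP kernel with unit readout variance, $\mathcal H$ a prior on $(0,\infty)$, and $\tau\ge0$ a relative noise level. The model is

$$s\sim\mathcal H,\qquad (y_1,\dots,y_n)\mid s\sim\mathcal N(0,sK_n),\qquad K_n=(k(x_i,x_j))_{i,j\le n}+\tau I.$$

The case $\tau=0$ is the infinite-width limit of Lee et al. (2022). We use the model only to form intervals, and never assume that it generates the data.

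Throughout, we consider data for which the matrices $K_n$ are almost surely invertible. This is automatic if $\tau>0$. For the kernels of Section 2.2 with $\tau=0$, it means that the inputs are distinct.

Put $Y=(y_1,\dots,y_N)$ and $k_*=(k(x_i,x_{N+1}))_{i\le N}$, and define

$$\mu_N=k_*^\top K_N^{-1}Y,\qquad v_N=k(x_{N+1},x_{N+1})+\tau-k_*^\top K_N^{-1}k_*,\qquad S_N=Y^\top K_N^{-1}Y.$$

Block inversion gives

$$S_{N+1}=S_N+(y_{N+1}-\mu_N)^2/v_N.\tag{1}$$

The predictive law is that of $\mu_N+\sqrt{v_Ns}\,G$, where $s$ is independent of $G$ and follows the posterior

$$\Pi_N(ds)\propto s^{-N/2}e^{-S_N/(2s)}\,\mathcal H(ds).$$

If $S_N=0$ and this is improper, we take $s=0$. Let $I_N(\gamma)$ be the central predictive interval of probability $1-\gamma$. For $a,b\ge0$ and $t>0$, let

$$J_N(t)=\Big\{y:\ (y-\mu_N)^2\le t^2\,v_N\,\frac{2b+S_N}{2a+N}\Big\}.$$

For $\mathcal H=\mathrm{InvGamma}(a,b)$, we have $I_N(\gamma)=J_N(t)$, with $t$ the corresponding quantile of Student's distribution with $2a+N$ degrees of freedom. For $a=b=0$, $J_N(t)$ is the Gaussian process interval with maximum-likelihood amplitude.

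### 2.2 Kernels of Sobolev Type

**Definition 2.1.** A kernel on $\mathcal X\subset\mathbb R^p$ is of *Sobolev type* $\nu>0$ if its reproducing kernel Hilbert space (RKHS) is the restriction of $H^{\nu+p/2}(\mathbb R^p)$ to $\mathcal X$, with equivalent norms.

The Matérn kernel of smoothness $\nu$ is an example. For networks we use the following result (Bietti & Bach, 2021; see also Chen & Xu, 2021, and Haas et al., 2023). Consider a fully connected ReLU network without biases and with at least two hidden layers, on the sphere $\mathbb S^d$, $d\ge2$. The RKHS of its NNGP kernel is $H^{(d+3)/2}(\mathbb S^d)$, and that of its neural tangent kernel is $H^{(d+1)/2}(\mathbb S^d)$. By the trace theorem, these kernels are of Sobolev type $3/2$ and $1/2$.

## 3 Results

Our first result is deterministic. All proofs are in Appendix B.

**Theorem 3.1 (Precision Inequality).** *Let $k$ be of Sobolev type $\nu\notin\mathbb N$. There is $\Lambda=\Lambda(k)<\infty$ with the following property. For all $n$, all $x_1,\dots,x_n\in\mathcal X$ and all $\tau_1,\dots,\tau_n\ge0$ such that $K=(k(x_i,x_j)+\tau_i\delta_{ij})$ is invertible,*

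$$K^{-1}\preceq\Lambda\operatorname{diag}(K^{-1}).\tag{2}$$

Inequality (2) is unchanged when $K$ is multiplied on both sides by a positive diagonal matrix. By homogeneity, it therefore holds for the ReLU kernels above on all of $\mathbb R^{d+1}\setminus\{0\}$. Appending a constant coordinate gives it for networks on $\mathbb R^d$ with a first-layer bias. For Matérn kernels, rescaling the inputs shows that $\Lambda$ does not depend on the length scales.

The proof constructs Lagrange functions, each vanishing at all inputs but one, that have nearly minimal norm and supports of bounded overlap. For $\nu>1$, disjoint bumps will not do. Separating two inputs at distance $\epsilon$ by a bump costs norm $\epsilon^{-\nu}$, whereas a locally linear function costs only $\epsilon^{-1}$.

The next theorem turns (2) into coverage. Let

$$\varepsilon_N(t)=\frac{\Lambda}{N+1}\Big(1+\frac{2a+N}{t^2}\Big).$$

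**Theorem 3.2 (Distribution-Free Coverage).** *Suppose that the model's matrices satisfy (2), as they do for deep ReLU networks and every $\tau\ge0$. Let $M_N$ be the event $\{y_{N+1}\notin J_N(t)\}$.*

1. *If $(x_i,y_i)_{i\le N+1}$ is exchangeable, then $\mathbb P(M_N)\le\varepsilon_N(t)$.*

2. *If $(x_i,y_i)_{i\le n+1}$ is exchangeable, then for every $\delta>0$,*
$$\mathbb P\Big(\frac1n\sum_{N=1}^n\mathbf 1_{M_N}\ge\frac1n\sum_{N=1}^n\varepsilon_N(t)+\delta\Big)\le e^{-2n\delta^2}.$$

3. *For i.i.d. data, let $V_N$ be the conditional probability of $M_N$ given the $N$ training pairs. For every $\delta>0$, as $N\to\infty$,*
$$\mathbb P\big(V_N>\Lambda/t^2+\delta\big)\to0\quad\text{uniformly over all data distributions.}$$

Part 1 also handles distribution shift. Suppose the training pairs are i.i.d. and an independent test pair has density at most $B$ with respect to their law. A change of measure bounds the miss probability by $B\varepsilon_N(t)$.

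We now ask which scale mixtures have such a guarantee. Call a model *honest* if for every $\alpha>0$ there are $\gamma>0$ and $N_0$ such that

$$\mathbb P\big(y_{N+1}\in I_N(\gamma)\big)\ge1-\alpha$$

for all $N\ge N_0$ and all exchangeable data.

**Theorem 3.3 (Heavy Tails and Roughness).** *Let $\mathcal H$ have a positive, continuous, unimodal density $h$ on $(0,\infty)$, possibly with its mode at $0$.*

1. *Let $k$ be of Sobolev type $\nu\notin\mathbb N$ on an infinite set, and let $\tau\ge0$. The model is honest if and only if*
$$\inf_{s>0}\,h(2s)/h(s)>0.\tag{3}$$

2. *Let $k(x,x')=\kappa(x^\top x')$ on $\mathbb S^d$, where $\kappa\in C^\infty[-1,1]$ is not a polynomial, and let $\tau=0$. For every $N\ge3$ and $\gamma\in(0,1)$, there is an i.i.d. data distribution with noiseless labels in $[0,1]$ for which $I_N(\gamma)$ has coverage zero.*

Inverse gamma, Burr Type XII and half-Cauchy priors satisfy (3). Gamma and log-normal priors do not. The proof also excludes every prior of bounded support, and hence the NNGP itself. Part 2 applies to erf and tanh networks of any depth, because these activations have infinitely many nonzero Hermite coefficients, decaying faster than any power.

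In practice the kernel is tuned on the training data. The guarantee tolerates any tuning rule within a compact smooth family.

**Theorem 3.4 (Coverage under Tuning).** *Consider models indexed by $\theta\in[0,1]^\ell$, with covariance matrices $K(\theta)$ that are smooth in $\theta$. Suppose that for every set of inputs, $K(0)$ satisfies (2) and*

$$K(\theta)\succeq L^{-1}K(0),\qquad \pm\,\partial^\alpha K(\theta)\preceq LK(0)\quad\text{for all }\theta\text{ and all }\alpha\in\{0,1\}^\ell.$$

*Then, for exchangeable data,*

$$\mathbb P\big(y_{N+1}\notin J_N^\theta(t)\text{ for some }\theta\big)\le C(\ell,L)\,\varepsilon_N(t).$$

The hypothesis holds when $\log\tau$ ranges over a bounded interval. It also holds when the logarithms of Matérn length scales do, as one sees by differentiating the spectral density.

**Remark 3.5 (Other Architectures).** If $k(x,x)\le B$ and $\tau>0$, then (2) holds for any kernel with $\Lambda=1+B/\tau$. Indeed, $K^{-1}\preceq I/\tau$ and $(K^{-1})_{ii}\ge1/K_{ii}$. This bound diverges as the model approaches interpolation. Theorem 3.1 shows that the divergence is absent for ReLU networks, and Theorem 3.3 shows that it is real for smooth ones.

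### 3.1 Length of the Intervals and Size of the Constant

For regular input distributions, the intervals are short and the effective constant is close to one.

**Theorem 3.6 (Regular Inputs).** *Let $k$ be of Sobolev type $\nu\notin\mathbb N$ on $[0,1]^d$ or $\mathbb S^d$, with $d>2\nu$. Let $\tau=0$ and $a,b>0$. Suppose that the data are i.i.d. and the inputs have a bounded density.*

1. *If $\mathbb Ey_1^2<\infty$, then*
$$\limsup_{n\to\infty}\frac1{\log n}\sum_{N=1}^n\frac{\mathbb P(M_N)}N\le\frac{1+2\nu/d}{t^2}.$$

2. *If $y_i=f(x_i)$ with $f$ Hölder of order $\beta\in(0,\nu+d/2)$, then $J_N(t)$ has length $O_{\mathbb P}(N^{-\beta/d})$.*

For the ReLU NNGP, the constant in part 1 is $1+3/d$ at every depth covered by Section 2.2. The rate in part 2 is the classical optimal rate for recovering a Hölder function from $N$ values, and the model is not told $\beta$.

In the worst case, neither the order $t^{-2}$ nor a large constant can be avoided.

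**Proposition 3.7 (Limits of the Guarantee).**

1. *For every kernel, $\tau>0$, $t\ge1$ and $0<\pi<t^{-2}$, there is an i.i.d. data distribution with $\mathbb P(M_N)\to\pi$.*

2. *For the Matérn-$3/2$ kernel on $\mathbb R^p$, every constant in (2) is at least $2^{p-1}$.*

## 4 Conclusion

A heavy-tailed prior on the readout scale gives an infinitely wide ReLU network a coverage guarantee for every exchangeable data distribution. Both the heavy tail and, without observation noise, the roughness of the activation are needed.

The guarantee holds up to an inflation factor, and Proposition 3.7 rules out exact nominal coverage. The constant from our proof is very large, and the small constant of Theorem 3.6 is proved only on average over sample sizes. We have not determined whether (2) holds for integer $\nu$ or for noiseless convolutional kernels.

## Appendix A. Details on Sobolev Spaces

Fix $\nu\notin\mathbb N$, put $m=\nu+p/2$, and choose an integer $M>m$. Constants in this appendix depend only on $p$ and $\nu$. With $\nabla_wu(x)=u(x+w)-u(x)$, we equip $H^m=H^m(\mathbb R^p)$ with the norm

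$$\|u\|^2=\|u\|_{L^2}^2+[u]^2,\qquad [u]^2=\iint\frac{|\nabla_w^Mu(x)|^2}{|w|^{p+2m}}\,dx\,dw.$$

By Plancherel's theorem, $[u]^2$ is a constant multiple of $\int|\xi|^{2m}|\hat u(\xi)|^2d\xi$. So this norm is equivalent to the usual one, and $[u(\rho\,\cdot)]=\rho^\nu[u]$.

The *jet* of $u$ at $z$ is the list of its derivatives of order at most $\lfloor\nu\rfloor$ at $z$. It has $Q=\binom{p+\lfloor\nu\rfloor}{p}$ entries. Since $\nu$ is not an integer, $H^m$ embeds into the Hölder space of order $\nu$ (Triebel, 1983). Taylor's theorem then gives

$$|u(x)|\le C\|u\|\,|x-z|^\nu\quad\text{for all }x,\text{ if the jet of }u\text{ at }z\text{ vanishes.}\tag{4}$$

Fix a smooth $\chi:\mathbb R^p\to[0,1]$ supported in the open unit ball, with $\chi(0)=1$. Write $\chi_{x,\rho}=\chi((\cdot-x)/\rho)$, and let $B(x,\rho)$ denote an open ball.

**Lemma A.1 (Cutoff).** *There is $C_0\ge1$ such that $\|\chi_{x,\rho}u\|\le C_0\|u\|$ in each of two cases: (a) $\rho=1$; (b) $\rho\le1$ and the jet of $u$ vanishes at some $z$ with $|z-x|\le8\rho$.*

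*Proof.* Case (a) is the boundedness of multiplication by a test function on $H^m$.

For (b), put $v(w)=\rho^{-\nu}u(x+\rho w)$. Then $[v]=[u]$, and $|v(w)|\le C\|u\|(8+|w|)^\nu$ by (4). Let $\varphi$ be a Schwartz function with $\hat\varphi=1$ on the unit ball.

The Fourier transform of $v-v*\varphi$ vanishes on that ball, so $\|v-v*\varphi\|\le C[v]$. By the growth bound on $v$, the derivatives of $v*\varphi$ up to order $M$ are at most $C\|u\|$ on the unit ball. Together with (a), these two facts give $\|\chi v\|\le C\|u\|$. Finally, $[\chi_{x,\rho}u]=[\chi v]$ and $\|\chi_{x,\rho}u\|_{L^2}=\rho^m\|\chi v\|_{L^2}$. ∎

**Lemma A.2 (Overlap).** *If at most $P$ of $u_1,\dots,u_n\in H^m$ are nonzero at any point, then $\|\sum_iu_i\|^2\le(M+1)P\sum_i\|u_i\|^2$.*

*Proof.* For each $(x,w)$, at most $(M+1)P$ of the numbers $\nabla_w^Mu_i(x)$ are nonzero. Apply Cauchy–Schwarz under both integrals defining the norm. ∎

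**Lemma A.3 (Lacunary Subsets).** *If a finite set $F\subset\mathbb R^p$ has at least $17^{pn}$ points, there are $z\in F$ and $x_0,\dots,x_{n-1}\in F\setminus\{z\}$ such that the balls $B(x_j,|x_j-z|/4)$ are pairwise disjoint.*

*Proof.* Put $F_0=F$. Given $F_j$, of diameter $\delta_j$, cover it by $17^p$ closed balls of radius $\delta_j/8$. Let $F_{j+1}$ be its intersection with the ball containing the most points. Then $|F_j|\ge17^{p(n-j)}$, so $\delta_j>0$ for $j<n$ and $F_n\ne\emptyset$. Also $\delta_{j+1}\le\delta_j/4$.

Choose $z\in F_n$, and let $x_j$ be a point of $F_j$ farthest from $z$. The distance $r_j=|x_j-z|$ lies in $[\delta_j/2,\delta_j]$, so $r_{j+1}\le r_j/2$. The balls lie in the annuli $\{3r_j/4<|x-z|<5r_j/4\}$, which are disjoint. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

**Step 1: Reduction.** Let $k^0$ be the reproducing kernel of $H^m$ with the norm above. Equivalence of norms gives $c_1k^0\preceq k\preceq c_2k^0$ on $\mathcal X$, with $0<c_1\le1\le c_2$ (Aronszajn, 1950). These inequalities persist after adding the $\tau_i$. Hence (2) for $k^0$ implies (2) for $k$, with the constant multiplied by $c_2/c_1$.

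We may therefore take $k=k^0$ and $\mathcal X=\mathbb R^p$. By continuity, we may also assume that the $x_i$ are distinct.

On the Hilbert space $H^m\oplus\mathbb R^n$, define

$$\ell_i(u,\xi)=u(x_i)+\sqrt{\tau_i}\,\xi_i.$$

These functionals have Gram matrix $K$, so

$$y^\top K^{-1}y=\min\{\|\psi\|^2:\ \ell_i(\psi)=y_i\text{ for all }i\}.\tag{5}$$

Put $\sigma_i=(K^{-1})_{ii}^{-1/2}$. By (5), there are elements $\psi_i$ with $\|\psi_i\|=1$ and $\ell_j(\psi_i)=\sigma_i\delta_{ij}$.

A cutoff function $\zeta$ acts by $\zeta\cdot(u,\xi)=(\zeta u,(\zeta(x_j)\xi_j)_j)$, so that $\ell_j(\zeta\psi)=\zeta(x_j)\ell_j(\psi)$. We say that $(u,\xi)$ is *supported* in a ball if $u$ vanishes outside it and $\xi_j=0$ whenever $x_j$ is outside it. Lemmas A.1 and A.2 hold for such pairs, with the jet taken from the first component.

**Step 2: Localization radii.** Put $A=C_0(Q+1)$. Call $\rho\in(0,1]$ *admissible for $i$* if there is $\tilde\psi$ supported in $B(x_i,\rho)$ with

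$$\|\tilde\psi\|\le A,\qquad \ell_j(\tilde\psi)=\sigma_i\delta_{ij}\quad\text{for all }j.$$

The element $\chi_{x_i,1}\psi_i$ shows that $1$ is admissible. Let $R_i$ be the infimum of the admissible radii, and put $P=17^{p(Q+2)}$.

**Step 3: Every $w\in\mathbb R^p$ lies in fewer than $P$ of the balls $B(x_i,2R_i)$.** Suppose otherwise, and apply Lemma A.3 to the centers of the balls containing $w$. We obtain a point $z$ and $Q+2$ indices $j$ for which the balls $B(x_j,2\rho_j)$ are disjoint, where $\rho_j=|x_j-z|/8>0$.

At most one of these disjoint balls contains $w$. So there is a set $T$ of $Q+1$ of these indices with $2\rho_j\le|w-x_j|<2R_j$. In particular,

$$\rho_j<R_j\le1\qquad\text{for all }j\in T.\tag{6}$$

The $Q+1$ jets of $(\psi_j)_{j\in T}$ at $z$ are linearly dependent. Choose a dependence and divide by a coefficient of largest modulus. This gives an index $i\in T$ and an element

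$$\Psi=\sum_{j\in T}c_j\psi_j,\qquad c_i=1,\quad|c_j|\le1,$$

whose jet at $z$ vanishes.

Set $\tilde\psi=\chi_{x_i,\rho_i}\Psi$. Lemma A.1(b) gives $\|\tilde\psi\|\le C_0(Q+1)=A$, and clearly $\ell_i(\tilde\psi)=\sigma_i$. For $j\in T\setminus\{i\}$, the cutoff vanishes at $x_j$. For $j\notin T$, we already have $\ell_j(\Psi)=0$. Thus $\rho_i$ is admissible for $i$, contradicting (6).

**Step 4: Summation.** If $R_i>0$, choose an admissible radius below $2R_i$. If $R_i=0$, choose one below half the minimal distance between inputs. Balls of the second kind are disjoint, so by Step 3 every point lies in at most $P$ chosen balls.

Let $\tilde\psi_i$ be the corresponding elements. The sum $\sum_i(y_i/\sigma_i)\tilde\psi_i$ is feasible in (5). Lemma A.2 gives

$$y^\top K^{-1}y\le(M+1)PA^2\sum_i(K^{-1})_{ii}\,y_i^2,$$

which is (2). ∎

### B.2 Proof of Theorem 3.2

Fix $n$ data pairs, with covariance matrix $K$ and label vector $y\ne0$. (If $y=0$, no held-out label is missed.) Define

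$$\Delta=\operatorname{diag}(K^{-1}),\quad \Gamma=\Delta^{-1/2}K^{-1}\Delta^{-1/2},\quad S=y^\top K^{-1}y,\quad e=\Delta^{-1/2}K^{-1}y/\sqrt S.$$

The matrix $\Gamma$ has unit diagonal, and $0\prec\Gamma\preceq\Lambda I$ by (2). With $w=\Delta^{1/2}y$,

$$|e|^2=\frac{w^\top\Gamma^2w}{w^\top\Gamma w}\le\Lambda,\qquad \sum_{i,j}\Gamma_{ij}^2\le\Lambda\operatorname{tr}\Gamma=\Lambda n.\tag{7}$$

Suppose that the indices in a set $T$ are held out and predicted from the rest. Multiply the held-out coordinates by $\Delta_{TT}^{1/2}$. By block inversion (Dubrule, 1983), their residual vector, their predictive covariance at unit scale, and the quadratic form of the remaining labels are respectively

$$\Gamma_{TT}^{-1}e_T\sqrt S,\qquad \Gamma_{TT}^{-1},\qquad S\,(1-e_T^\top\Gamma_{TT}^{-1}e_T).\tag{8}$$

Here $\Gamma_{TT}^{-1}$ is the inverse of the principal submatrix.

**Part 1.** Take $n=N+1$ and condition on the multiset of pairs. The test index $i$ is then uniform. By (8), a miss implies $e_i^2>t^2(1-e_i^2)/(2a+N)$, that is,

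$$e_i^2>\frac{t^2}{2a+N+t^2}.\tag{9}$$

By (7), at most $\Lambda(2a+N+t^2)/t^2$ indices satisfy (9). Dividing by $N+1$ proves the claim.

**Part 2.** Let $\mathcal G_N$ be generated by the multiset of the first $N$ pairs and by all later pairs in order. These $\sigma$-fields decrease with $N$, and $M_N\in\mathcal G_N$. The proof of part 1 gives $\mathbb P(M_N\mid\mathcal G_{N+1})\le\varepsilon_N(t)$.

The variables $\mathbf 1_{M_N}-\mathbb P(M_N\mid\mathcal G_{N+1})$ are martingale differences in reverse order, each conditionally confined to an interval of length one. The Azuma–Hoeffding inequality finishes the proof.

**Part 3.** Fix an integer $r$ and draw $r$ independent test pairs. Then $\mathbb EV_N^r$ is the probability that all of them are missed. Condition on the multiset of the $n=N+r$ pairs, so that the test set $T$ is a uniform $r$-subset. By (7),

$$\mathbb E\|\Gamma_{TT}-I\|_F^2\le\frac{r^2\Lambda}{n-1},\qquad \mathbb E\,N|e_T|^2\le r\Lambda.$$

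By (8), a miss at $i\in T$ implies

$$\frac{\sqrt{2a+N}\;\big|(\Gamma_{TT}^{-1}e_T)_i\big|}{\sqrt{(\Gamma_{TT}^{-1})_{ii}\,\big(1-e_T^\top\Gamma_{TT}^{-1}e_T\big)}}>t.$$

The two moment bounds show that the left side is $\sqrt N|e_i|+o_{\mathbb P}(1)$, uniformly over the multiset.

For $t'<t$, the fraction of indices with $\sqrt N|e_i|>t'$ is at most $\Lambda/t'^2$. The probability that all members of $T$ are such indices is at most $(\Lambda/t'^2)^r$. Letting $t'\uparrow t$ gives

$$\limsup_{N\to\infty}\ \sup\ \mathbb EV_N^r\le(\Lambda/t^2)^r,$$

where the supremum is over data distributions. Apply Markov's inequality and let $r\to\infty$. ∎

### B.3 Proof of Theorem 3.3

The interval $I_N(\gamma)$ has half-length $q\sqrt{v_N}$, where $\mathbb P(\sqrt s\,|G|>q)=\gamma$ for $s\sim\Pi_N$. Let $s_0\ge0$ be a mode of $h$.

**Sufficiency in part 1.** Let $c>0$ be the infimum in (3). Suppose $S_N>0$, and let $\varpi$ be the posterior density. For $s\le S_N/(4N)$,

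$$\frac{2\varpi(2s)}{\varpi(s)}\ge c\,2^{-N/2}e^{S_N/(4s)}\ge c\,e^{N/2}.$$

Integrating gives $\Pi_N(s\le S_N/(4N))\le c^{-1}e^{-N/2}$. This is at most $1/2$ once $N\ge N_0(c)$. For $\gamma<1/2$, it follows that

$$q\ge\tfrac12z_{2\gamma}\sqrt{S_N/N},$$

which is also true if $S_N=0$. Theorem 3.2 with $a=b=0$ bounds the miss probability by $\Lambda(4z_{2\gamma}^{-2}+N^{-1})$. This proves honesty.

**Necessity in part 1.** Fix $N\ge3$ and $\gamma\in(0,1)$. If (3) fails, there is a sequence $u_j$ with $h(2u_j)/h(u_j)\to0$. We may assume that $h$ is nonincreasing on $[u_j/2,\infty)$. This is automatic if $s_0=0$. If $s_0>0$, the ratio is at least one on $(0,s_0/2]$ and is bounded below on compact sets, so $u_j\to\infty$.

Take $N+1$ distinct inputs in random order, and labels $\sqrt{Ru_j}\,G_i$ with independent standard Gaussians $G_i$. Then

$$S_N=Ru_jS^\circ,\qquad (y_{N+1}-\mu_N)/\sqrt{v_N}=\sqrt{Ru_j}\,Z,$$

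where $S^\circ$ and $Z$ depend on neither $R$ nor $j$, and $Z\ne0$ almost surely. Comparing the posterior masses of $(2u_j,\infty)$ and $[u_j/2,u_j]$ gives

$$\Pi_N(s>2u_j)\le C_N\,e^{RS^\circ}\,h(2u_j)/h(u_j)\longrightarrow0.$$

Almost surely, therefore, $q\le\sqrt{2u_j}\,z_{\gamma/2}$ for large $j$. The upper limit of the coverage is at most $\mathbb P(\sqrt R\,|Z|\le\sqrt2\,z_{\gamma/2})$, which tends to zero as $R\to\infty$. For a prior supported in $(0,2u]$, the same argument applies with $u_j=u$.

**Part 2.** Put $u=\max(S_N,s_0,1)$. For $A\ge2$, comparing the posterior masses of $(Au,\infty)$ and $[u,2u]$ gives $\Pi_N(s>Au)\le C_NA^{1-N/2}$. Hence

$$q^2\le C(1+S_N),\tag{10}$$

with $C$ depending only on $N$, $\gamma$ and $s_0$.

Restrict $k$ to a great circle with angular coordinate $\theta$, and write $\kappa(\cos\theta)=\sum_lc_le^{\mathrm il\theta}$. The $c_l$ are nonnegative and decay faster than any power. Infinitely many are positive, since $\kappa$ is not a polynomial.

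Thus the functionals $f\mapsto f^{(j)}(\theta)$ are bounded on the RKHS and norm-continuous in $\theta$. At $\theta=0$ they are linearly independent, because a nontrivial combination has squared norm $\sum_lc_l|\sum_j\lambda_j(\mathrm il)^j|^2>0$.

Draw the $\theta_i$ uniformly from $[0,\delta]$, and set $y_i=(\theta_i/\delta)^N$. The divided difference $f[\theta_1,\dots,\theta_{j+1}]$ is an average of $f^{(j)}(\theta)/j!$ over points of $[0,\delta]$. For small $\delta$, the Gram matrix of these functionals, $0\le j\le N$, therefore has eigenvalues bounded above and below, uniformly in the inputs. They span the same space as the point evaluations, so

$$S_n\asymp\sum_{j<n}y[\theta_1,\dots,\theta_{j+1}]^2\qquad\text{for }n=N,N+1.$$

The divided difference of the labels of order $j$ is $O(\delta^{-j})$, and that of order $N$ equals $\delta^{-N}$. Thus $S_N\le C\delta^{-2N+2}$ and $S_{N+1}\ge c\delta^{-2N}$. For small $\delta$, (10) gives $S_{N+1}-S_N>q^2$ almost surely. By (1), the label is missed. ∎

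### B.4 Proof of Theorem 3.4

Use the notation of Appendix B.2, now depending on $\theta$. Put $W(\theta)=K(0)^{-1/2}K(\theta)K(0)^{-1/2}$. The hypotheses and the formula for the derivative of an inverse give $\|\partial^\alpha(W^{-1})\|\le C(\ell,L)$ for $\alpha\in\{0,1\}^\ell$. Define

$$g(\theta)=\Delta(0)^{-1/2}K(\theta)^{-1}y=\big(\Delta(0)^{-1/2}K(0)^{-1/2}\big)\,W(\theta)^{-1}\,\big(K(0)^{-1/2}y\big).$$

By (2), $|\partial^\alpha g(\theta)|^2\le C\Lambda S(0)$.

Apply the inequality $\sup_{[0,1]}|f|^2\le2\int_0^1(|f|^2+|f'|^2)$ in each of the $\ell$ variables, and sum over the coordinates of $g$. This yields

$$\sum_i\sup_\theta g_i(\theta)^2\le2^\ell\sum_\alpha\int|\partial^\alpha g|^2\,d\theta\le C\Lambda S(0).$$

Since $K(\theta)\preceq LK(0)$, we have $\Delta(\theta)\succeq\Delta(0)/L$ and $S(\theta)\ge S(0)/L$. Hence $\sum_i\sup_\theta e_i(\theta)^2\le C\Lambda$. Counting the indices that satisfy (9) for some $\theta$ completes the proof. ∎

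### B.5 Proof of Theorem 3.6

Let $r_i$ be the minimum of $1$ and the distance from $x_i$ to the nearest other training input. As in Rakhlin & Zhai (2019), interpolate with the disjoint bumps $\chi_{x_i,r_i/2}$, whose squared norms are at most $Cr_i^{-2\nu}$. By (5) and Lemma A.2,

$$y^\top K_N^{-1}y\le C\sum_iy_i^2r_i^{-2\nu}\qquad\text{for every }y.\tag{11}$$

The bounded density gives $\mathbb P(r_i\le r\mid x_i,y_i)\le CNr^d$ for $r<1$. Since $d>2\nu$, integration yields

$$\mathbb E[r_i^{-2\nu}\mid x_i,y_i]\le CN^{2\nu/d}.\tag{12}$$

**Part 1.** By (11) and (12), $\mathbb ES_N\le CN^{1+2\nu/d}$. By (1), $S_N$ is nondecreasing, and on $M_N$ the ratio $(2b+S_{N+1})/(2b+S_N)$ exceeds $1+t^2/(2a+N)$. Taking logarithms, summing, and using Jensen's inequality gives

$$\sum_{N=1}^n\mathbb P(M_N)\log\Big(1+\frac{t^2}{2a+N}\Big)\le\log\Big(1+\frac{\mathbb ES_{n+1}}{2b}\Big)\le\Big(1+\frac{2\nu}d\Big)\log n+O(1).$$

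The logarithm on the left is $t^2/N+O(N^{-2})$, which proves the claim.

**Part 2.** Put $\delta=N^{-1/d}$. Truncating the Littlewood–Paley expansion of $f$ at frequency $1/\delta$, in local charts, gives a function $f_\delta$ with

$$\|f-f_\delta\|_\infty\le C\delta^\beta,\qquad \|f_\delta\|_{H^{\nu+d/2}}\le C\delta^{\beta-\nu-d/2}$$

(Triebel, 1983). Use $f_\delta$ to interpolate its own values, and apply (11) and (12) to $f-f_\delta$. This gives $\mathbb ES_N\le CN^{1+2(\nu-\beta)/d}$. The exponent is positive, so

$$\frac{2b+S_N}{2a+N}=O_{\mathbb P}\big(N^{2(\nu-\beta)/d}\big).\tag{13}$$

It remains to bound $v_N$, and by equivalence of kernels we may take $k=k^0$. In the notation of Appendix B.1 for $N+1$ inputs, $v_N=\sigma_{N+1}^2$.

Suppose that $Q+1$ inputs lie in $B(z,\rho)$. Form the combination $\Psi$ of their $\psi_j$ with vanishing jet at $z$ and largest coefficient $c_i=1$. By (4), $\sigma_i=\Psi(x_i)\le C_1\rho^\nu$. Thus a ball of radius $\rho$ contains at most $Q$ inputs with $\sigma_i>C_1\rho^\nu$.

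For $\rho\le1$, the domain is covered by $C\rho^{-d}$ such balls. Exchangeability gives

$$\mathbb P(\sqrt{v_N}>C_1\rho^\nu)\le C\rho^{-d}/N.$$

Hence $v_N=O_{\mathbb P}(N^{-2\nu/d})$, and (13) completes the proof. ∎

### B.6 Proof of Proposition 3.7

**Part 1.** Let all inputs be equal. Let the labels be $\pm1$ with probability $\pi/2$ each, and $0$ otherwise. Almost surely, $\mu_N\to0$, $v_N\to\tau$ and $S_N/N\to\pi/\tau$. The half-length of $J_N(t)$ tends to $t\sqrt\pi\in(0,1)$, so eventually exactly the nonzero labels are missed.

**Part 2.** The construction is motivated by the exponential finiteness number for $C^{1,\omega}$ (Brudnyi & Shvartsman, 2001). Put $q=p-1\ge1$, and let $X$ be the Gaussian field with covariance $(1+|x-x'|)e^{-|x-x'|}$.

Along the first coordinate axis, the $q$ transverse partial derivatives $g_1,\dots,g_q$ of $X$ are independent processes with covariance $e^{-|t-t'|}$, whose RKHS is $H^1(\mathbb R)$. They are also independent of the values of $X$ on that axis. For $\omega\in\{0,1\}^q$ and small $\epsilon>0$, put

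$$t_\omega=\sum_{j=1}^q\omega_j\,\epsilon^{2(q+1-j)},\qquad u_\omega=\big(\epsilon^{j-1}\omega_1\cdots\omega_{j-1}\big)_{j\le q}.$$

Let $\Sigma$ be the covariance matrix of the variables $u_\omega^\top g(t_\omega)$. It is invertible because of the terms $g_1(t_\omega)$.

Take the inputs $(t_\omega,0)$ and $(t_\omega,\delta u_\omega)$, without noise. The block of $K^{-1}$ for the second group is the inverse of its conditional covariance given the first group. Divided by $\delta^2$, that covariance tends to $\Sigma$ as $\delta\to0$. So (2) implies

$$\Sigma^{-1}\preceq\Lambda\operatorname{diag}(\Sigma^{-1}).\tag{14}$$

Call $\{\omega,\omega'\}$ a *$j$-pair* if both begin with $j-1$ ones and they differ only in position $j$. The process $g_j$ enters exactly at the members of $j$-pairs. Each $j$-pair has diameter $\epsilon^{2(q+1-j)}$. Hence the alternating vector $c^*_\omega=(-1)^{\omega_1+\dots+\omega_q}$ satisfies $c^{*\top}\Sigma c^*=O(\epsilon^{2q})$.

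Distinct $j$-pairs are at distance at least $\epsilon^{2(q-j)}/2$. So there is a piecewise linear function of $H^1$ norm $O(\epsilon^{-(q-j)})$ that equals one on a given $j$-pair and zero on the others. Testing the $g_j$ term against it shows that, for every vector $c$,

$$|c_\omega+c_{\omega'}|\le C\epsilon^{-(q-1)}\sqrt{c^\top\Sigma c}.$$

If all these sums vanish, then $c$ is a multiple of $c^*$, as one sees by repeatedly changing the first zero of $\omega$ to a one. Therefore

$$\operatorname{dist}(c,\mathbb Rc^*)^2\le C\epsilon^{-2(q-1)}\,c^\top\Sigma c.$$

It follows that the least eigenvalue $\lambda$ of $\Sigma$ is $O(\epsilon^{2q})$, that all other eigenvalues are at least a constant times $\epsilon^{2q-2}$, and that the bottom eigenspace tends to $\mathbb Rc^*$. Thus $\lambda\Sigma^{-1}\to2^{-q}c^*c^{*\top}$ as $\epsilon\to0$. In the limit, (14) reads $c^*c^{*\top}\preceq\Lambda I$, so $\Lambda\ge2^q$. ∎
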